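# The Leader's Share of the Monopoly Profit in Competitive Facility Location: A Sharp Approximation Threshold on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how much of the monopoly profit the leader can keep in the competitive facility location problem of Beresnev and Mel'nikov with monotone profits, if her fixed cost at every site is at most $\lambda$ times the follower's. On a tree network, where consumers choose the nearest facility and break ties by a common numbering, the worst-case share for $0<\lambda<1$ is exactly $1-\lambda$. A solution securing this share is found in $O(mn)$ operations for $m$ sites and $n$ consumers. Unless P = NP, for no rational $\lambda>0$ can a polynomial algorithm guarantee a constant fraction of the optimum greater than $\max(0,1-\lambda)$, even on trees where each side has the same cost at all vertices. For arbitrary preferences, the share is at least $1-\kappa\lambda$, where $\kappa\le 6.24$ is the best stability factor for committees with ranked ballots and costs. The constant $\kappa$ cannot be lowered.

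Keywords: *bilevel programming, competitive facility location, entry deterrence, tree network, approximation threshold*

## INTRODUCTION

We study the location game of Beresnev and Mel'nikov [2]. The leader opens some facilities, the follower then opens others, and every consumer is served by the open facility that he ranks highest. Each side maximizes revenue minus fixed costs. Profits are monotone: a consumer pays at least as much at a facility that he likes better.

The branch-and-bound algorithm of [2] was tested on random trees. In those tests, the upper bound exceeded the best value found by a factor of up to 17.7, and on average the leader earned less than the follower. The leader also had the higher fixed costs in every instance. This suggests a question: *what does the ratio of the fixed costs alone guarantee to the leader?*

Upper bounds and algorithms for this family of models are developed in [1–3]. We know of no earlier polynomial algorithm with a worst-case guarantee for the problem on general trees. Hardness of exact solution is established in [5] for two special cases, and in [14] for the related $(r|p)$-centroid problem on trees. The constant-factor guarantee of [12] concerns a different model, with budgets and probabilistic choice. Sets of viable facilities that leave no room for a competitor were introduced by Dobson and Karmarkar [7], who searched for them by integer programming and enumeration.

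Suppose that the leader's costs are at most $\lambda$ times the follower's, with $0<\lambda<1$. We show that on trees, with ties broken by a common numbering, three quantities all equal $1-\lambda$:

- the worst-case ratio of the leader's optimal profit to her monopoly profit;
- the worst-case ratio of her optimal profit to the upper bound of [2];
- the best approximation ratio attainable in polynomial time, unless P = NP.

We also obtain the sharp bound $\lambda/(1-\lambda)$ on the ratio of the follower's profit to the leader's. The tests of [2] lie in the range $\lambda\ge1$, where we prove that no constant approximation ratio is possible unless P = NP. The algorithm keeps the follower out of the market, while in the hard instances the leader does substantially better only by luring him to one particular site.

The algorithm uses Demange's procedure for constructing stable coalitions in a hierarchy [6]. For unit profits and equal costs, the sets it produces correspond to the proportionally fair clusterings of a tree found by Micha and Shah [11]. For arbitrary preferences, we relate the leader's share to the approximately stable committees of Jiang, Munagala, and Wang [8], and use the bound of Song and Nguyen [13].

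Section 1 states the problem, and Section 2 introduces deterring sets. Section 3 gives the algorithm for trees and shows that its bounds are sharp. Section 4 proves the hardness result. Section 5 treats arbitrary preferences.

## 1. THE PROBLEM AND ITS UPPER BOUNDS

Let $I$ be a set of $m$ sites and $J$ a set of $n$ consumers. A facility at $i$ costs $f_i\ge0$ for the leader and $g_i>0$ for the follower. Consumer $j$ has a linear order $\succ_j$ on $I$ and pays $p_{ij}\ge0$ when served at $i$. All data are rational. Throughout, $i\succ_j k$ implies $p_{ij}\ge p_{kj}$.

We add a fictitious site $0$, ranked last by everybody, with $f_0=g_0=p_{0j}=0$. For $X\subseteq I$, let $i_j(X)$ be the best element of $X\cup\{0\}$ for $j$. Write $f(X)$ and $g(X)$ for the total costs of $X$, and put

$$P(X)=\sum_{j\in J}p_{i_j(X)j},\qquad J_k(X)=\{j\in J\mid k\succ_j i_j(X)\}.$$

The revenue $P(X)$ does not decrease when $X$ grows.

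If the leader opens $X$ and the follower opens $Z\subseteq I\setminus X$, their profits are

$$L(X,Z)=\sum_{j:\ i_j(X\cup Z)\in X}p_{i_j(X)j}-f(X),\qquad F(X,Z)=\sum_{j:\ i_j(X\cup Z)\in Z}p_{i_j(Z)j}-g(Z).$$

A *best response* to $X$ is a set $Z$ maximizing $F(X,Z)$. Let $L(X)$ be the minimum of $L(X,Z)$ over the best responses, and let $L^*=\max_X L(X)$. A pair $(X,Z)$ attaining this maximum and minimum is an *optimal noncooperative solution* in the sense of [2]. The value $L^*$ is at most the *monopoly profit*

$$M=\max_{X\subseteq I}\,\bigl(P(X)-f(X)\bigr).$$

The upper bound of [2] on the whole set of solutions has the form

$$H=\max_{X\subseteq I}\Big(\sum_{j:\ i_j(X)\in I_j}p_{i_j(X)j}-f(X)\Big) \tag{1}$$

for certain sets $I_j\subseteq I$. In particular, $H\le M$. We need only one property of these sets. Put

$$N_j(i)=\{k\mid k\succ_j i\},\qquad R(i)=\Big\{k\ne i\ \Big|\sum_{j'\in J_k(\{i\})}p_{kj'}<g_k\Big\},$$

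$$J(i,j)=\{j'\in J\mid N_{j'}(i)\subseteq N_j(i)\cup R(i)\}.$$

Then $i\in I_j$ whenever

$$\sum_{j'\in J(i,j)}p_{kj'}<g_k\qquad\text{for all } k\in N_j(i). \tag{2}$$

Indeed, the definition in [2, Section 3] requires the same inequalities with the sums taken over subsets of $J(i,j)$.

In a *tree instance*, $J$ is the vertex set of a tree with positive edge lengths, and $I\subseteq J$. Consumers rank the sites by the distance $d$ and break ties by one numbering common to all of them. The profits are arbitrary monotone ones.

A tree instance is *uniform with ratio* $\lambda$ if $I=J$, all $g_i$ equal some $g$, all $f_i$ equal $\lambda g$, and

$$p_{ij}=\begin{cases}b_j,& d(i,j)\le\rho,\\ 0,& d(i,j)>\rho,\end{cases}$$

for some *budgets* $b_j\ge0$ and a common radius $\rho$. The test instances of [2] have profits of this form. We say that $i$ *reaches* $j$ if $d(i,j)\le\rho$. Facilities that do not reach $j$ have no effect on the payment of $j$.

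## 2. DETERRING SETS

Call $X\subseteq I$ *deterring* if

$$\sum_{j\in J_k(X)}p_{kj}<g_k\qquad\text{for all }k\in I\setminus X. \tag{3}$$

The following observation is essentially the first part of [2, Lemma 1].

**Lemma 1.** *If $X$ is deterring, then its only best response is $\varnothing$, and $L(X)=P(X)-f(X)$. Every superset of a deterring set is deterring.*

*Proof.* For $Z\neq\varnothing$, we have

$$F(X,Z)\le\sum_{k\in Z}\Big(\sum_{j\in J_k(X)}p_{kj}-g_k\Big)<0.$$

The second claim holds because $J_k(X)$ shrinks as $X$ grows. □

It turns out to be enough to compare the cost of a deterring set with its own revenue.

**Lemma 2.** *Let $D$ be deterring with $f(D)\le\alpha P(D)$, where $0\le\alpha\le1$. If $P(Y)-f(Y)=M$, then*

$$\max\bigl(L(D),\,L(D\cup Y)\bigr)\ge(1-\alpha)M.$$

*Proof.* By Lemma 1, $L(D)=P(D)-f(D)$ and $L(D\cup Y)\ge M-f(D)$. Hence

$$\alpha L(D)+(1-\alpha)L(D\cup Y)\ge(1-\alpha)M+\alpha P(D)-f(D)\ge(1-\alpha)M.\qquad\square$$

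## 3. THE APPROXIMATION ALGORITHM FOR TREES

**Lemma 3.** *In a tree instance, $J_k(X)$ is connected for every $X\subseteq I$ and $k\in I\setminus X$.*

*Proof.* Let $j\in J_k(X)$, and let $u$ lie on the path from $j$ to $k$. The triangle inequality gives

$$d(u,k)-d(u,i)\le d(j,k)-d(j,i),\qquad i\in X.$$

Since $u$ and $j$ break ties in the same way, $u\in J_k(X)$. □

We construct a deterring set in two passes, following the scheme of [6]. Root the tree arbitrarily.

*Upward pass.* We assign to each vertex $v$ a threshold $\theta_v\in I\cup\{0\}$, treating children before parents. For $i\in I\cup\{0\}$, let $C(v,i)$ be the union of $\{v\}$ and the sets $C(u,i)$ over the children $u$ of $v$ with $i\succeq_u\theta_u$. Put

$$A(v,i)=\sum_{j\in C(v,i)}p_{ij}.$$

Let $\theta_v$ be the best site for $v$ among those with $A(v,i)\ge g_i$. Site $0$ always qualifies.

*Downward pass.* Mark the root $v$ and delete $C(v,\theta_v)$. Each remaining component consists of a vertex and all its descendants. Treat the components in the same way until nothing remains. If $Q$ is the set of marked vertices, return

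$$D=\{\theta_v\mid v\in Q\}\setminus\{0\}.$$

**Lemma 4.** *The set $D$ is deterring, satisfies $g(D)\le P(D)$, and can be found in $O(mn)$ operations.*

*Proof.* The sets $C(v,\theta_v)$, $v\in Q$, partition $J$. By construction,

$$i_j(D)\succeq_j\theta_v\succeq_j\theta_j\qquad\text{for } v\in Q,\ j\in C(v,\theta_v). \tag{4}$$

The first relation and the monotonicity of profits give

$$g(D)\le\sum_{v\in Q}A(v,\theta_v)\le P(D).$$

Take $k\in I\setminus D$, and let $v$ be the vertex of the connected set $J_k(D)$ closest to the root. By (4), $k\succ_j\theta_j$ for all $j\in J_k(D)$. Therefore $J_k(D)\subseteq C(v,k)$. Moreover, $k\succ_v\theta_v$ implies $A(v,k)<g_k$ by the choice of $\theta_v$. This proves (3).

All distances to the sites are computed in $O(mn)$ operations. The number $A(v,i)$ is $p_{iv}$ plus the sum of $A(u,i)$ over the children $u$ with $i\succeq_u\theta_u$, so the upward pass also takes $O(mn)$ operations. The downward pass takes $O(n)$. □

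**Theorem 1.** *Let a tree instance satisfy $f_i\le\lambda g_i$ for all $i\in I$, where $0<\lambda<1$. In $O(mn)$ arithmetic operations, one can find a deterring set $X$ with*

$$L(X)\ge(1-\lambda)M\ge(1-\lambda)L^*.$$

*Proof.* Lemma 4 gives a deterring set with $f(D)\le\lambda P(D)$. By Lemma 2, it remains to find an optimal monopoly solution $Y$. This is the classical location problem on a tree [4, 10], and we recall its solution.

Partition the tree into connected parts and label each part by an element of $I\cup\{0\}$. Give a part $C$ with label $i$ the value $\sum_{j\in C}p_{ij}-f_i$. The set $Y$ of nonzero labels has $P(Y)-f(Y)$ at least the total value. Conversely, by Lemma 3, the service regions of any $Y$ form a labeled partition of value $P(Y)-f(Y)$. So it suffices to find a partition of maximum value. This is done in $O(mn)$ operations by the recursion

$$\Phi(v,i)=p_{iv}+\sum_{u\text{ child of }v}\max\bigl(\Phi(u,i),\Phi(u)\bigr),\qquad \Phi(v)=\max_{i\in I\cup\{0\}}\bigl(\Phi(v,i)-f_i\bigr).\qquad\square$$

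Since $H\le M$, the branch-and-bound algorithm of [2] with accuracy parameter $\epsilon\ge\lambda$ stops without branching if this $X$ is its initial record.

**Corollary.** *Under the assumptions of Theorem 1, every optimal noncooperative solution $(X,Z)$ satisfies*

$$H\le M\le\frac{L^*}{1-\lambda},\qquad F(X,Z)\le\frac{\lambda}{1-\lambda}\,L^*.$$

*For every rational $\lambda\in(0,1)$, the resulting bounds on $H/L^*$, $M/L^*$, and $F(X,Z)/L^*$ are best possible, even for uniform instances with ratio $\lambda$.*

*Proof.* The bounds on $H$ and $M$ follow from Theorem 1. The bound on $F$ follows from

$$L^*+F(X,Z)=P(X\cup Z)-f(X)-g(Z)\le P(X\cup Z)-f(X\cup Z)\le M.$$

To prove sharpness, take $g=1$, $\rho=2$, and an integer $B>1/\lambda$. The tree consists of $B$ legs $c,t_h,u_h,a_h,v_h$, $1\le h\le B$, with the common end $c$. The edges of each leg have lengths $2,1,2,2$ in this order. The nonzero budgets are

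$$b(t_h)=\lambda,\qquad b(u_h)=1-\lambda,\qquad b(v_h)=\lambda.$$

In order of preference, $t_h$ is reached by $t_h,u_h,c$; the consumer $u_h$ by $u_h,t_h,a_h$; and $v_h$ by $v_h,a_h$. Every site other than $c$ reaches a total budget of at most $1$.

We first show that $L(X)\le B(1-\lambda)$ for every $X$. The revenue from $v_h$ is canceled by the cost of $a_h$ or $v_h$. If $X$ contains $t_h$ or $u_h$, these two consumers bring at most $1$ at a further cost of at least $\lambda$. Consider the remaining legs. If $c\notin X$, then in each of them $t_h$ pays the leader nothing and $u_h$ pays at most $1-\lambda$. If $c\in X$, the follower's optimal profit is $0$. He attains it by opening $u_h$ in all these legs, which takes both $t_h$ and $u_h$ from the leader. The estimate follows.

For $X=\{a_1,\dots,a_B\}$, the unique best response is $Z=\{c\}$. Indeed, without $c$ the follower earns at most $0$, and with $c$ any further site adds revenue less than $1$. This pair has $L(X,Z)=B(1-\lambda)$, so it is optimal, and

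$$L^*=B(1-\lambda),\qquad F(X,Z)=B\lambda-1.$$

Next, we verify (2) in three cases. Note that the only consumers with positive budgets reached by the sites $t_h$ and $u_h$ are $t_h$ and $u_h$.

- We have $N_{t_h}(c)=\{t_h,u_h\}$. The site $a_h$ belongs to $N_{u_h}(c)$ but not to $R(c)$, so $u_h\notin J(c,t_h)$. The sums in (2) are at most $\lambda$, and $c\in I_{t_h}$.
- We have $N_{u_h}(a_h)=\{t_h,u_h\}$. The site $c$ belongs to $N_{t_h}(a_h)$ but not to $R(a_h)$, so $t_h\notin J(a_h,u_h)$. The sums are at most $1-\lambda$, and $a_h\in I_{u_h}$.
- We have $N_{v_h}(a_h)=\{v_h\}$. The sum is at most $\lambda$, and $a_h\in I_{v_h}$.

Substituting $\{c,a_1,\dots,a_B\}$ into (1) gives $M\ge H\ge B-\lambda$. Now let $B\to\infty$. □

In particular, on trees the leader is sure to earn at least as much as the follower when $\lambda\le1/2$, and no larger ratio ensures this.

## 4. THE LIMIT OF POLYNOMIAL APPROXIMATION

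The corollary leaves open the possibility that another algorithm comes closer to $L^*$. We rule this out.

Fix rational $\lambda>0$ and $\epsilon>0$, and put $\mu=\max(0,1-\lambda)$. We may assume that $\mu+\epsilon\le1$. Take an instance of the NP-complete set cover problem [9]: given $S_1,\dots,S_\sigma\subseteq\{1,\dots,N\}$ and a positive integer $\tau\le\sigma$, decide whether at most $\tau$ of the sets cover $\{1,\dots,N\}$. Put

$$\rho=2N+2,\qquad B=\lfloor(4+\lambda\tau)/\epsilon\rfloor+1,\qquad q=2B+1.$$

We build a uniform instance with ratio $\lambda$ whose tree consists of a *core* and $B$ *legs*. Budgets not specified below are zero.

*The core.* Start with a path $c_0,c_1,\dots,c_{2N+1}$, the *spine*, with edges of length $2$. For each set $S_\ell$, attach to $c_0$ a path of length $\rho-1$ ending at a vertex $s_\ell$. Its inner vertices are $w'_{\ell e}$, $e\in S_\ell$, where $w'_{\ell e}$ is at distance $N+1-e$ from $c_0$. Attach to $w'_{\ell e}$ a leaf $w_{\ell e}$ by an edge of length $N+1-e$. For $0\le k,e\le N$, whenever the vertices exist,

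$$\begin{aligned} d(w_{\ell e},s_\ell)&=\rho-1, & d(w_{\ell e},c_k)&=\rho+2(k-e),\\ d(s_\ell,c_k)&=\rho-1+2k, & d(c_{N+1+e},c_k)&=\rho+2(e-k).\end{aligned} \tag{5}$$

Put $b(s_\ell)=q$ and $b(w_{\ell e})=(\tau+2)q$. Let $U_k$ be the total budget of the vertices $w_{\ell e}$ with $e\ge k$, and put

$$b(c_{N+2})=(\sigma+1)q,\qquad b(c_{N+1+e})=U_{e-1}-U_e\quad(2\le e\le N).$$

Let $\Delta$ be the sum of the budgets defined so far. Finally, put

$$g=\Delta+(\tau+2)q,\qquad b(c_{N+1})=g+\tau q-\sigma q-U_1.$$

Then $b(c_{N+1})\ge(\tau+1)q$, and the total budget of the core is at most $2g-2q$. By (5), the core budget reached by $c_0$ is $g+\tau q$, and that reached by each of $c_1,\dots,c_N$ is $g+(\tau+1)q$.

*The legs.* For $1\le h\le B$, attach a path $c_0,t_h,u_h,a_h$ with edges of lengths $\rho,1,\rho$. Attach to $a_h$ a further $r=\lfloor\lambda\rfloor+1$ leaves by edges of length $\rho$. Put $b(t_h)=2$ and $b(u_h)=g-1$, and give each of these leaves the budget $\lambda g/r<g$. We count $c_0$ as a vertex of the core only.

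In order of preference, $t_h$ is reached by $t_h,u_h,c_0$; the consumer $u_h$ by $u_h,t_h,a_h$; and each leaf of the leg by itself and $a_h$. No site of a leg reaches a core consumer with a positive budget.

The idea is that entry at $u_h$ pays only because of the small consumer $t_h$. A follower who already serves $t_h$ from $c_0$ therefore leaves $u_h$ to the leader.

Fix $X$. Let $X_0,Z_0$ be the parts of $X,Z$ in the core, and let $Z_h$ be the part of $Z$ in leg $h$. Then

$$F(X,Z)=F_0(Z_0)+\sum_{h=1}^B\bigl(F_h(Z_h)+\beta_h\bigr). \tag{6}$$

Here $F_0$ is the follower's revenue from the core consumers minus $g(Z_0)$, and $F_h$ is the revenue of the facilities in $Z_h$ minus $g(Z_h)$. The term $\beta_h$ equals $2$ if $c_0\in Z$ and neither side opens $t_h$ or $u_h$, and equals $0$ otherwise. Observe that

$$\sum_h\beta_h<q,\qquad F_0(Z_0)\le-2q\quad\text{if }|Z_0|\ge2. \tag{7}$$

Suppose that $X_0=\{s_\ell\mid\ell\in K\}$. The only consumers with positive budgets reached by $s_\ell$ are $s_\ell$ and the $w_{\ell e}$. By (5), the facility $s_\ell$ takes only the consumer $s_\ell$ away from $c_0$. From $c_k$, $1\le k\le N$, it takes only $w_{\ell k}$, if that vertex exists. Thus, for such $X_0$,

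$$F_0(\{c_0\})=(\tau-|K|)q,\qquad F_0(\{c_k\})=(\tau+1)q-(\tau+2)q\,\bigl|\{\ell\in K\mid k\in S_\ell\}\bigr|. \tag{8}$$

**Lemma 5.** *If a cover of size at most $\tau$ exists, then $L^*\ge(B-1-\lambda\tau)g$.*

*Proof.* Let $K$ index the cover, and put $X=\{s_\ell\mid \ell\in K\}\cup\{a_1,\dots,a_B\}$. By (8), $F_0(\{c_0\})\ge0$.

Every other nonempty $Z_0$ has $F_0(Z_0)<0$. For two or more sites this is (7), and for $c_1,\dots,c_N$ it is (8). A site $c_k$ with $k>N$ reaches only spine consumers, and $c_N$ would capture all those with positive budgets, so $F_0(\{c_k\})\le F_0(\{c_N\})$. A site off the spine does not reach $c_{N+1}$ and has revenue at most $\Delta<g$.

In leg $h$, opening a leaf loses money, and opening $t_h$ or $u_h$ gives $\beta_h=0$ and $F_h\le1$. Hence $F_h+\beta_h\le2$, with equality exactly when $Z_h=\varnothing$ and $c_0\in Z$. By (6), the unique best response is $\{c_0\}$.

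The leader therefore keeps each $u_h$, and the leaves at $a_h$ pay for that facility. Since $B<g$,

$$L(X)\ge B(g-1)-\tau\lambda g\ge(B-1-\lambda\tau)g.\qquad\square$$

**Lemma 6.** *If some best response $Z$ to $X$ contains $c_0$, then $X_0=\{s_\ell\mid\ell\in K\}$, where $K$ indexes a cover of size at most $\tau$.*

*Proof.* Deleting $Z_0$ does not increase the follower's profit. By (6) and (7), it follows that $F_0(Z_0)>-q$, and so $Z_0=\{c_0\}$. Thus the leader takes less than $(\tau+1)q$ of the core budget reached by $c_0$. In particular, she captures neither $c_{N+1}$ nor any $w_{\ell e}$.

Every spine vertex other than $c_0$ is closer to $c_{N+1}$ than $c_0$ is. Both $w_{\ell e}$ and $w'_{\ell e}$ are closer to $w_{\ell e}$ than $c_0$ is. So $X$ contains none of these vertices, and $X_0=\{s_\ell\mid\ell\in K\}$ for some $K$. By (8), $|K|\le\tau$.

If an element $k$ were uncovered, replacing $c_0$ by $c_k$ would raise $F_0$ by at least $q$ and lower $\sum_h\beta_h$ by less than $q$. This contradicts the optimality of $Z$. □

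**Lemma 7.** *If a best response $Z$ to $X$ does not contain $c_0$, then $L(X,Z)\le(B\mu+3)g$.*

*Proof.* The core consumers pay less than $2g$ in total. Consider leg $h$. Its leaves pay the leader at most $\lambda g$, and only if she spends at least $\lambda g$ on $a_h$ or on a leaf. If she opens $t_h$ or $u_h$, these two consumers bring at most $g+1$ at a further cost of at least $\lambda g$.

Suppose that she opens neither. Then $u_h$ pays her nothing. Otherwise $u_h$ would be served at $a_h\in X$, and the follower would earn nothing from $t_h$ and $u_h$. By opening $u_h$ he would then gain $(g+1)-g=1$, a contradiction. So these two consumers bring her at most $2$.

In both cases the leg contributes at most $\mu g+2$ to her profit. Since $2B<g$, the claim follows. □

**Theorem 2.** *For every fixed rational $\lambda>0$ and $\epsilon>0$, it is NP-hard to find a set $X$ with*

$$L(X)\ge\bigl(\max(0,1-\lambda)+\epsilon\bigr)L^*.$$

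*This holds even for uniform tree instances with ratio $\lambda$ whose data are integers bounded by a polynomial in the number of vertices.*

*Proof.* The construction takes polynomial time, and its data are polynomially bounded. They become integers after all budgets and costs are multiplied by a constant depending only on $\lambda$.

Suppose that a cover of size at most $\tau$ exists, and let $X$ be as in the statement. By Lemma 5 and the choice of $B$,

$$L(X)\ge(\mu+\epsilon)(B-1-\lambda\tau)g\ge(B\mu+\epsilon B-1-\lambda\tau)g>(B\mu+3)g.$$

By Lemma 7, every best response to $X$ contains $c_0$. By Lemma 6, the sets $S_\ell$ with $s_\ell\in X$ form a cover of size at most $\tau$. Checking whether they do therefore decides the set cover instance. □

Neither Theorem 1 nor Theorem 2 depends on how the follower chooses among his best responses.

## 5. THE LEADER'S SHARE FOR ARBITRARY PREFERENCES

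Call an instance *unit* if $p_{ij}=1$ for all $i\in I$ and $j\in J$. Let $\kappa$ be the least constant such that every unit instance has a deterring set $D$ with $g(D)\le\kappa n$. If consumers are viewed as voters and sites as candidates, $\kappa$ is the best factor of approximate stability [8] for committees with ranked ballots and arbitrary costs.

Song and Nguyen [13] prove the following, improving the factor 32 of [8]. *Suppose that $n$ voters have monotone preferences over sets of candidates with additive positive costs $g$, and let $W>0$. Then there is a set $D$ with $g(D)\le W$ such that each set $Y$ with $g(Y)\le W$ is preferred to $D$ by at most $6.24\,n\,g(Y)/W$ voters.*

Let the consumers compare sets lexicographically, and take any $W>6.24\,n$. Applied to $Y=\{k\}$, the theorem gives (3) when $g_k\le W$. For $g_k>W$, inequality (3) is trivial. Hence $\kappa\le6.24$.

Lemma 2 requires a bound in terms of the revenue that $D$ actually collects. For general profits, this may be far below what the consumers could pay. Nevertheless, the same constant suffices.

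**Lemma 8.** *Every instance with monotone profits has a deterring set $D$ with $g(D)\le\kappa P(D)$.*

*Proof.* Scale the profits and costs so that all $p_{ij}$ are integers. If they are all zero, take $D=\varnothing$. Otherwise, call a pair $(j,\ell)$ with $1\le\ell\le\max_i p_{ij}$ a *layer*, and let $n'$ be the number of layers. The set $A_{j\ell}=\{i\mid p_{ij}\ge\ell\}$ is an initial segment of $\succ_j$. For every $D\subseteq I$, exactly $P(D)$ layers satisfy $A_{j\ell}\cap D\ne\varnothing$.

Fix $\delta>0$. Take a unit instance $\mathcal E$, with $\nu$ consumers, in which every deterring set costs at least $(\kappa-\delta)\nu$. We build a new unit instance containing the sites of $I$, with costs $\nu g_i$, and a separate copy of $\mathcal E$ for each layer. Its consumers are those of the copies. A consumer in copy $(j,\ell)$ ranks first the sites of $A_{j\ell}$ in the order $\succ_j$, then the sites of his own copy as in $\mathcal E$, and then all other sites.

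The new instance has a deterring set $D'$ of cost at most $\kappa\nu n'$. Put $D=D'\cap I$. Let $k\in I\setminus D$, $j\in J_k(D)$, and $\ell\le p_{kj}$. Then all $\nu$ consumers in copy $(j,\ell)$ prefer $k$ to every member of $D'$. Hence $\nu\sum_{j\in J_k(D)}p_{kj}<\nu g_k$, and $D$ is deterring in the original instance.

Now let $A_{j\ell}\cap D=\varnothing$. The consumers in copy $(j,\ell)$ prefer all sites of that copy to all members of $D'$ outside it. So the part of $D'$ in that copy is deterring for $\mathcal E$. There are $n'-P(D)$ such layers, whence

$$\nu g(D)+(\kappa-\delta)\nu\bigl(n'-P(D)\bigr)\le\kappa\nu n'.$$

Thus $g(D)\le\kappa P(D)+\delta n'$. There are finitely many sets $D$, so letting $\delta\to0$ proves the lemma. □

**Theorem 3.** *For arbitrary preferences and monotone profits, if $f_i\le\lambda g_i$ for all $i\in I$, then*

$$L^*\ge(1-\kappa\lambda)M\ge(1-6.24\,\lambda)M.$$

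*If $\kappa\lambda\le1$, some deterring set secures this profit. Conversely, for every $\kappa'<\kappa$ and all sufficiently small rational $\lambda>0$, there is such an instance with $L^*<(1-\kappa'\lambda)M$.*

*Proof.* For $\kappa\lambda\le1$, apply Lemmas 8 and 2 with $\alpha=\kappa\lambda$. For $\kappa\lambda>1$, the bound follows from $L^*\ge L(\varnothing)=0$.

For the converse, take $\mathcal E$ as above with $\delta<\kappa-\kappa'$, and put $f_i=\lambda g_i$, where $\lambda\le1/(\kappa\nu)$. Add a site $o$ with unit profits, $f_o=0$, and $g_o=\nu+1$, which everybody ranks below the sites of $\mathcal E$. Then $M=\nu$.

If $X\setminus\{o\}$ is deterring in $\mathcal E$, then $L(X)\le\nu-\lambda(\kappa-\delta)\nu$. Otherwise some single site gives the follower a nonnegative profit, so he has a nonempty best response. It captures at least one consumer, and $L(X)\le\nu-1\le\nu-\lambda\kappa\nu$. In both cases, $L(X)<(1-\kappa'\lambda)M$. □

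Theorem 3 does not provide a polynomial algorithm. It does show that the single-level problem of maximizing $P(X)-f(X)$ subject to (3) approximates the bilevel problem within the factor $1-\kappa\lambda$ when $\lambda<1/\kappa$.

Finally, the share $1-\lambda$ of Theorem 1 fails for arbitrary preferences at every $\lambda\in(0,1)$. Take a unit instance with $n\ge2$ sites and the cyclic orders $j\succ_j j+1\succ_j\dots\succ_j j-1$, with indices modulo $n$. Put $g_i=n-1$ and $f_i=\lambda(n-1)$, and add the site $o$ as above, so that $M=n$. If the leader opens at most one site besides $o$, some best response captures at least $n-1$ consumers. Hence $L^*\le\max\bigl(1,\,n-2\lambda(n-1)\bigr)$. Letting $n\to\infty$, we see that the worst-case share for arbitrary preferences lies between $\max(0,1-\kappa\lambda)$ and $\max(0,1-2\lambda)$. By Theorem 3, its slope at $\lambda=0$ is exactly $-\kappa$. We do not determine the value of $\kappa$.

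## REFERENCES

1. V. L. Beresnev and A. A. Mel'nikov, "Approximate Algorithms for the Competitive Facility Location Problem," J. Appl. Indust. Math. **5** (2), 180–190 (2011).
2. V. L. Beresnev and A. A. Mel'nikov, "The Branch-and-Bound Algorithm for a Competitive Facility Location Problem with the Prescribed Choice of Suppliers," J. Appl. Indust. Math. **8** (2), 177–189 (2014).
3. V. Beresnev and A. Melnikov, "Approximation of the Competitive Facility Location Problem with MIPs," Comput. Oper. Res. **104**, 139–148 (2019).
4. E. Kh. Gimadi, "An Efficient Algorithm for the Location Problem with Service Regions Connected with Respect to an Acyclic Network," Upravlyaemye Sistemy No. 23, 12–23 (1983) [in Russian].
5. A. A. Mel'nikov, "Computational Complexity of the Discrete Competitive Facility Location Problem," J. Appl. Indust. Math. **8** (4), 557–567 (2014).
6. G. Demange, "On Group Stability in Hierarchies and Networks," J. Polit. Econ. **112** (4), 754–778 (2004).
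7. G. Dobson and U. S. Karmarkar, "Competitive Location on a Network," Oper. Res. **35** (4), 565–574 (1987).
8. Z. Jiang, K. Munagala, and K. Wang, "Approximately Stable Committee Selection," in *Proc. 52nd ACM Symposium on Theory of Computing* (2020), pp. 463–472.
9. R. M. Karp, "Reducibility among Combinatorial Problems," in *Complexity of Computer Computations* (Plenum, New York, 1972), pp. 85–103.
10. A. Kolen, "Solving Covering Problems and the Uncapacitated Plant Location Problem on Trees," Eur. J. Oper. Res. **12**, 266–278 (1983).
11. E. Micha and N. Shah, "Proportionally Fair Clustering Revisited," in *Proc. 47th International Colloquium on Automata, Languages, and Programming* (2020), Article 85.
12. M. Qi, R. Jiang, and S. Shen, "Sequential Competitive Facility Location: Exact and Approximate Algorithms," arXiv:2103.04259 (2021).
13. H. Song and T. Nguyen, "Ordinal Lindahl Equilibrium for Voting," arXiv:2603.04312 (2026).
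14. J. Spoerhase and H.-C. Wirth, "$(r,p)$-Centroid Problems on Paths and Trees," Theor. Comput. Sci. **410**, 5128–5137 (2009).
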